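\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf On the Markov Order of Binomial Count Series\\ from Renewal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sum of $M$ independent copies of a stationary discrete renewal process is a binomial count series. We ask when it is a Markov chain of finite order. Let the lifetime be nonconstant and nonlattice with minimum $d$, and let $p$ be the first lag after which its hazard rate is constant. The series then has ARMA$(p,q)$ autocovariances with $q=\max(p-d,0)$. We prove that if the lifetime takes every value from $d$ on, the Markov order is exactly $p+(M-1)q$ when $(M-1)q<d$, and is infinite otherwise. For lifetimes supported on a finite interval we find a different sharp threshold. For arbitrary supports we decide whether the order is finite when $M=2$ and when $M>d$. In particular, if $d=1$, $p\ge2$ and $M\ge2$, the series is not Markov of any order. This disproves the Markov property asserted by Koshkin and Cui.
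\end{abstract}

\noindent MSC primary 60K05, secondary 60J10, 62M10

\section{Introduction}

Superposing $M$ independent and identically distributed renewal processes is a simple way to build a stationary count series with binomial marginals. The construction goes back to Blight (1989) and Cui and Lund (2009); see Jia et al.\ (2021) for later developments. Koshkin and Cui (2011) studied its ARMA structure. Autocovariances, however, do not say how much of the past enters the conditional distribution of the next count. That is measured by the Markov order, which is what matters for likelihoods and exact forecasts. How does it depend on the ARMA orders and on $M$?

For $M=1$ the answer is known. A single renewal sequence is Markov of order $p$ exactly when its hazard rate is constant after lag $p$ (Zamparo, 2021, Corollary 2.1; see also Marzen and Crutchfield, 2014). Cui and Lund (2009) showed that the Markov property survives superposition when $p=1$. Superpositions of Poisson processes with dead time, a tractable model in continuous time, were studied by Deger et al.\ (2012). Renewal count series in general are described as non-Markov (Cui, 2009), but Koshkin and Cui (2011, Theorem 2) assert that the order is preserved for $p=2$, and state that the same holds for every $p$. There are also general criteria for a function of a finite Markov chain to have a given order (Gurvits and Ledoux, 2005; Boyle and Petersen, 2009; Geiger and Temmel, 2014). They test one model at a time, on a state space that here grows with $p$ and $M$.

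We show that superposition does change the order, and that the change is governed by the moving average order $q$. For unbounded lifetimes with no gaps in their support, each added process raises the Markov order by exactly $q$ until $(M-1)q$ reaches the minimal lifetime $d$. From then on the order is infinite. Bounded lifetimes without gaps have a different threshold, and for $M=2$ and arbitrary support the answer is an additive condition on the support. None of the results excludes exceptional parameter values. The proofs use stretches of data in which all components but one have just renewed. Over such a stretch the dependence between past and future is carried by a linear recursion, which we show to be injective for suitable stretches.

Section~\ref{s2} fixes notation and identifies the ARMA orders. Section~\ref{s3} states the main results, Theorems~\ref{T:order} and~\ref{T:threshold}, and Section~\ref{s4} proves them. Section~\ref{s5} treats supports with gaps. We close with the cases that remain open.

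\section{Renewal count series}\label{s2}

Let the lifetime $L$ take values in $\{1,2,\ldots\}$, and put
\[
f(n)=P(L=n),\qquad S(n)=P(L\ge n),\qquad K=\{n:f(n)>0\},
\]
$d=\min K$ and $m=\sup K\le\infty$. Throughout, $L$ is nonconstant, has finite mean $\mu$, and is nonlattice, meaning that $\gcd K=1$. We say that $L$ has \emph{no gaps} if $K$ is an interval of integers.

Let $X_{1,t},\ldots,X_{M,t}$, $t\in\mathbb Z$, be the renewal indicators of $M$ independent stationary renewal processes with lifetime $L$. We call them \emph{components}, and define the count series by
\[
Y_t=X_{1,t}+\cdots+X_{M,t}.
\]
Given times $s_1<\cdots<s_j$ are consecutive renewals of a given component with probability
\begin{equation}\label{e:path}
\mu^{-1}f(s_2-s_1)\cdots f(s_j-s_{j-1}).
\end{equation}
Excluding renewals in $(a,s_1)$ multiplies this by $S(s_1-a)$, and excluding them in $(s_j,a')$ multiplies it by $S(a'-s_j)$.

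The hazard rate is $h_n=f(n)/S(n)$ for $1\le n\le m$. Let $p\ge0$ be the smallest integer such that $h_n$ is constant for $p<n\le m$, and let $p=\infty$ if there is none. If $L$ is bounded then $p=m-1$, since $h_{m-1}<1=h_m$. For finite $p$ we set
\[
q=\max(p-d,0),\qquad f(n)=c\,r^n+e(n),
\]
with the following conventions. If $L$ is bounded, then $c=0$, $r=1$ and $e=f$. If $L$ is unbounded, then $r=1-h_{p+1}\in(0,1)$, and $c>0$ is chosen so that $e(n)=0$ for $n>p$. In the unbounded case $e(p)\ne0$ whenever $p\ge1$, because
\[
-r\,e(p)=f(p+1)-rf(p)=S(p)(h_{p+1}-h_p).
\]

The numbers $p$ and $q$ are the ARMA orders of $Y_t$. Indeed, the generating function of $L$ is $P(z)/Q(z)$, where $Q=1$ in the bounded case and $Q=1-rz$ otherwise. The polynomial $P$ has degree $p+1$ and lowest term $f(d)z^d$. By the formula of Blight (1989), the autocovariance generating function is
\[
\frac M\mu\,\frac{Q(z)Q(1/z)-P(z)P(1/z)}{[Q(z)-P(z)][Q(1/z)-P(1/z)]}.
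\]
After $(1-z)(1-1/z)$ is cancelled, the denominator has degree $p$ and the numerator has degree $q$. This serves only to interpret the results and is not used in the proofs.

\section{Markov order}\label{s3}

The \emph{Markov order} $\omega_M$ is the smallest $k\ge0$ such that the conditional distribution of $Y_t$ given its whole past depends only on $Y_{t-1},\ldots,Y_{t-k}$. If there is no such $k$, then $\omega_M=\infty$. Our first theorem allows any support.

\begin{theorem}\label{T:order}
Let $L$ be nonconstant and nonlattice with finite mean. Then $\omega_M\ge p$ for all $M$. For finite $p$ the following hold.
\begin{enumerate}
\item[(i)] If $(M-1)q<d$, then $\omega_M\le p+(M-1)q$, with equality if $L$ is unbounded.
\item[(ii)] If $q\ge1$ and $M>d$, then $\omega_M=\infty$.
\end{enumerate}
\end{theorem}

Thus for $M>d$ the order is finite if and only if $p\le d$, that is, $q=0$. In that case $\omega_M=p$ for every $M$. Given the past, $Y_t$ is then the sum of two independent binomial variables with parameters $(Y_{t-d},h_d)$ and $(M-Y_{t-1}-\cdots-Y_{t-d},h_{d+1})$. When $q\ge1$ and there are no gaps, we can say exactly where the order becomes infinite.

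\begin{theorem}\label{T:threshold}
Suppose in addition that $L$ has no gaps, $p<\infty$ and $q\ge1$.
\begin{enumerate}
\item[(i)] If $L$ is unbounded, then
\[
\omega_M=\begin{cases}p+(M-1)q,& Mq<p,\\ \infty,& Mq\ge p.\end{cases}
\]
\item[(ii)] If $L$ is bounded, then $\omega_M<\infty$ if and only if $M<\dfrac{m+d}{m-d}$, and in that case $\omega_M\le p+d$.
\end{enumerate}
\end{theorem}

Here $Mq<p$ is the same condition as $(M-1)q<d$. For example, an unbounded lifetime with no gaps, $d=10$ and $p=13$ gives an ARMA$(13,3)$ series whose autocorrelations do not depend on $M$. Its Markov orders for $M=1,2,3,\ldots$ are $13,16,19,22,\infty,\infty,\ldots$

Koshkin and Cui (2011) assume $f(1)>0$, so that $d=1$. By Theorem~\ref{T:order}(ii), their ARMA$(p,p-1)$ series with $p\ge2$ and $M\ge2$ have no finite Markov order. The failure of order two can be checked by hand. Take $M=2$, $h_2=1/4$ and $h_n=1/2$ for $n\ne2$. Given $Y_2=Y_3=1$, these two renewals belong to different components with probability $1/4$ if $Y_1=2$, and with probability $1/2$ if $Y_1=0$. Hence
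\begin{align*}
P(Y_4=2\mid Y_1=2,\ Y_2=Y_3=1)&=\tfrac12\left(\tfrac14\cdot\tfrac14+\tfrac34\cdot\tfrac12\right)=\tfrac7{32},\\
P(Y_4=2\mid Y_1=0,\ Y_2=Y_3=1)&=\tfrac12\left(\tfrac12\cdot\tfrac14+\tfrac12\cdot\tfrac12\right)=\tfrac6{32}.
\end{align*}
Their equation (5.4) sums over the allocations of renewals to components without weighting them by their conditional probabilities, and these depend on the earlier past.

\section{Splitting words}\label{s4}

A word is a finite, possibly empty, sequence of counts. For a word $v$ of length $k$ let $\pi(v)=P((Y_1,\ldots,Y_k)=v)$. We say that $v$ \emph{splits} if
\begin{equation}\label{e:split}
\pi(uvw)\,\pi(v)=\pi(uv)\,\pi(vw)\qquad\text{for all words }u,w.
\end{equation}
Words of probability zero split. Any other word splits exactly when the counts before it and after it are conditionally independent. Condition \eqref{e:split} says that $\pi(uvw)$ is a function of $u$ times a function of $w$, so a word that contains a splitting word also splits. Finally, $\omega_M\le k$ if and only if all words of length $k$ split. This is the usual rank-one criterion; compare Boyle and Petersen (2009, Theorem 5.1).

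The age of a component at time $t$ is the time since its last renewal in $(-\infty,t]$. For finite $p$, let $A_t$ be the multiset of the $M$ ages at time $t$, each truncated at $p$. Most of our upper bounds come from the next lemma.

\begin{lemma}\label{L:sync}
Let $p<\infty$, and let $v$ be a word of length $k$. If for some $t\in[0,k]$ the multiset $A_t$ is almost surely constant on the event $(Y_1,\ldots,Y_k)=v$, then $v$ splits. This is so if $v$ contains $p$ consecutive zeros, or if $v$ forces every component to renew exactly once in some fixed subinterval of $[1,k]$.
\end{lemma}

\begin{proof}
A component of age $i$ renews at the next step with probability $h_{i+1}$, which depends only on $\min(i,p)$. So, given $A_t$, the counts after $t$ are independent of those up to $t$. If $v$ fixes $A_t$, this factors $\pi(uvw)$ as required. After $p$ zeros all truncated ages equal $p$. If each component renews exactly once in an interval, the counts there determine the ages at its right end.
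\end{proof}

Next we describe a family of words for which splitting can be decided exactly. Let $1\le N\le n$ and $N<M$. Let $a<\tau_1<\cdots<\tau_n<a'$ be integers with $\tau_N-a\le m$, $a'-\tau_{n-N+1}\le m$, and
\begin{align}
\tau_{j+N-1}-\tau_j&<d &&(1\le j\le n-N+1),\label{e:short}\\
\tau_{j+N}-\tau_j&\in K &&(1\le j\le n-N).\label{e:allowed}
\end{align}
Choose positive integers $y_j$ with $y_{j+N}=y_j$ and $y_1+\cdots+y_N=M-1$. Let $v$ be the word on the interval $(a,a')$ with letter $y_j$ at time $\tau_j$ and zeros elsewhere. Put $\lambda_j=y_j/f(\tau_j-\tau_{j-N})$ for $N<j\le n$. For $s\le a$ define functions $\xi^s_j$ on $(\tau_j,\infty)$ by $\xi_N^s(t)=f(t-s)$ and
\begin{equation}\label{e:rec}
\xi_j^s(t)=\xi_{j-1}^s(t)+\lambda_j\,\xi_{j-1}^s(\tau_j)\,f(t-\tau_{j-N}),\qquad N<j\le n.
\end{equation}
Expanding the recursion gives
\begin{equation}\label{e:sum}
\xi_n^s(t)=\sum_J\lambda_{j_1}\cdots\lambda_{j_l}\,
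f(\tau_{j_1}-s)f(\tau_{j_2}-\tau_{j_1-N})\cdots f(t-\tau_{j_l-N}),
\end{equation}
where $J=\{j_1<\cdots<j_l\}$ runs over the subsets of $(N,n]$, and the empty set contributes $f(t-s)$.

\begin{lemma}\label{L:spare}
The word $v$ splits if and only if the matrix $\big(\xi_n^s(t)\big)_{s\le a,\ t\ge a'}$ has rank at most one.
\end{lemma}

\begin{proof}
Let $E$ be the event that $v$ is observed on $(a,a')$. On $E$, for each $j\in[N,n]$, the $M-1$ renewals at $\tau_{j-N+1},\ldots,\tau_j$ belong to different components, by \eqref{e:short}. Call the remaining component the \emph{spare} after $\tau_j$. The first spare is the one after $\tau_N$, and the last spare is the one after $\tau_n$. Let $\sigma$ be the last renewal of the first spare in $(-\infty,a]$, and let $\sigma'$ be the first renewal of the last spare in $[a',\infty)$.

We find the joint law of $\sigma$ and $\sigma'$ by listing the allocations of the renewals in $v$ to the components. Those at $\tau_1,\ldots,\tau_N$ can be allocated in $M!/(y_1!\cdots y_N!)$ ways. At $\tau_j$ with $j>N$, the components that renewed at $\tau_{j-N+1},\ldots,\tau_{j-1}$ cannot renew. This leaves the spare and the $y_j$ components that last renewed at $\tau_{j-N}$. Exactly one of them does not renew, and it is the spare after $\tau_j$.

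If the spare is unchanged, the lifetimes ending at $\tau_j$ contribute the factor $f(\tau_j-\tau_{j-N})^{y_j}$. Otherwise there are $y_j$ choices of the new spare, whose last renewal is $\tau_{j-N}$. Together these choices contribute the same factor multiplied by $\lambda_jf(\tau_j-s')$, where $s'$ is the previous renewal of the old spare. Summing over the set $J$ of indices at which the spare changes, and using \eqref{e:path} and \eqref{e:sum}, we get
\begin{equation}\label{e:joint}
P(E,\ \sigma=s,\ \sigma'=t)=C\,\xi_n^s(t),
\end{equation}
where
\[
C=\frac{M!}{\mu^M}\prod_{j=1}^N\frac{S(\tau_j-a)^{y_j}}{y_j!}
\prod_{j=N+1}^nf(\tau_j-\tau_{j-N})^{y_j}\prod_{j=n-N+1}^nS(a'-\tau_j)^{y_j}>0.
\]
If $P(E)=0$, the matrix vanishes and $v$ splits. Otherwise \eqref{e:joint} shows that the rank is at most one exactly when $\sigma$ and $\sigma'$ are independent given $E$.

It remains to pass from these unobserved times to the counts. Let $V$ be the path of the first spare on $(-\infty,a]$, and let $U$ be the sum of the other paths there. Define $V'$ and $U'$ on $[a',\infty)$ in the same way, using the last spare. The past of $Y$ is $U+V$ and its future is $U'+V'$.

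Condition on an allocation. The components remain independent. A component that renews in $(a,a')$ has independent past and future, whose laws depend only on its first and its last renewal there, respectively. A component that does not renew there is both the first and the last spare. Hence $U$, $U'$ and the pair $(V,V')$ are independent. Moreover, the laws of $U$ and $U'$ are the same for every allocation, because $v$ prescribes the relevant first and last renewals. It follows that $U$, $U'$ and $(V,V')$ are independent given $E$ alone.

Restrict to finitely many times on each side, and write $\Phi$ for probability generating functions given $E$. Independence of $U+V$ and $U'+V'$ is the polynomial identity
\[
\Phi_U(z)\Phi_{U'}(z')\Phi_{V,V'}(z,z')=\Phi_U(z)\Phi_{U'}(z')\Phi_V(z)\Phi_{V'}(z').
\]
Cancelling the nonzero polynomial $\Phi_U\Phi_{U'}$, we see that $v$ splits if and only if $V$ and $V'$ are independent given $E$. Now $\sigma$ is a function of $V$ and $\sigma'$ is a function of $V'$. Given $E$, $\sigma$ and $\sigma'$, the paths $V$ and $V'$ are independent non-delayed renewal sequences, running backward from $\sigma$ and forward from $\sigma'$. So, given $E$, they are independent exactly when $\sigma$ and $\sigma'$ are.
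\end{proof}

The next lemma gives conditions under which the recursion \eqref{e:rec} loses no rank, however long it runs.

\begin{lemma}\label{L:grid}
Let $p<\infty$ and $1\le N<M$. Let $b$ be an integer with $b\ge N+1$ if $L$ is unbounded, and $b\ge N+2$ if $L$ is bounded. Suppose that $(\tau_j)_{j\in\mathbb Z}$ is a strictly increasing sequence of integers such that for all $j$
\begin{equation}\label{e:grid}
\tau_{j+N-1}-\tau_j<d,\qquad e(\tau_{j+b}-\tau_j)\ne0,\qquad e(\tau_{j+i}-\tau_j)=0\ \ (i>b).
\end{equation}
If \eqref{e:allowed} holds for some $n\ge N$, then $\omega_M\ge\tau_{n+1}-\tau_0$. In particular, $\omega_M=\infty$ if $\tau_{j+N}-\tau_j\in K$ for all $j$.
\end{lemma}

\begin{proof}
Take $a=\tau_0$ and $a'=\tau_{n+1}$. Lemma~\ref{L:spare} applies, since for bounded $L$ we have $\tau_{j+N}-\tau_j<\tau_{j+b}-\tau_j\le m$. The word $v$ has length $\tau_{n+1}-\tau_0-1$. So it suffices to show that the rows $s=\tau_0$ and $s=\tau_{-1}$ of the matrix are linearly independent.

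Put $\eta_j=\beta_0\xi_j^{\tau_0}+\beta_1\xi_j^{\tau_{-1}}$, and suppose that $\eta_n(\tau_i)=0$ for all $i>n$. We show by downward induction on $j\in[N,n]$ that $\eta_j(\tau_i)=0$ for all $i>j$. Assume this for some $j>N$. By \eqref{e:rec},
\begin{equation}\label{e:back}
\eta_{j-1}(\tau_i)+\lambda_j\,\eta_{j-1}(\tau_j)\,f(\tau_i-\tau_{j-N})=0\qquad(i>j).
\end{equation}
Let $i_0=j-N+b$, so that $i_0>j$. The function $\eta_{j-1}$ is a linear combination of the functions $f(\,\cdot-\tau_l)$ with $l<j-N$. By \eqref{e:grid}, $\eta_{j-1}(\tau_i)$ is therefore a constant multiple of $r^{\tau_i}$ for $i\ge i_0$. If $\eta_{j-1}(\tau_j)$ were nonzero, \eqref{e:back} would give the same for $f(\tau_i-\tau_{j-N})$, and hence for $e(\tau_i-\tau_{j-N})$. But the latter is nonzero at $i_0$ and zero at $i_0+1$. So $\eta_{j-1}(\tau_j)=0$, and \eqref{e:back} completes the induction step.

For $j=N$ we obtain
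\[
\beta_0f(\tau_i-\tau_0)+\beta_1f(\tau_i-\tau_{-1})=0\qquad(i>N).
\]
The same comparison with $i_0=b$ gives $\beta_0=0$. Finally, $f(\tau_i-\tau_{-1})>0$ for some $i>N$: take $i$ large if $L$ is unbounded, and $i=b-1$ if it is bounded. Hence $\beta_1=0$.
\end{proof}

\begin{proof}[Proof of {\rm\bf Theorem~\ref{T:order}}]
For a binary word $x$, the counts equal $Mx$ exactly when all components equal $x$. Suppose that $\omega_M=k<\infty$. Taking $M$th roots in \eqref{e:split} for such words shows that a single component is Markov of order at most $k$. Its probability of renewing after a one followed by $n-1$ zeros is $h_n$. So $h_n$ is constant for $k<n\le m$, and $p\le k$.

(i) Let $k=p+(M-1)q$, and let $v$ be a word on $[1,k]$ of positive probability. Fix $t\in[p,k]$. The numbers of components of ages $0,\ldots,p-1$ at time $t$ are $Y_t,\ldots,Y_{t-p+1}$, unless some component renews twice in $(t-p,t]$. The second of two such renewals would lie in $(t-q,t]$. So by Lemma~\ref{L:sync}, $v$ splits if it vanishes on $(t-q,t]$ for some $t\in[p,k]$. This includes the case $q=0$.

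Otherwise we can choose a renewal time $t_1\in(p-q,p]$, and then renewal times $t_{i+1}\in(t_i,t_i+q]$ for $1\le i<M$, because $p<t_i+q\le p+iq\le k$. The interval $[t_1,t_M]$ contains at least $M$ renewals, and $t_M-t_1\le(M-1)q<d$. Hence each component renews there exactly once, and $v$ splits. Thus $\omega_M\le k$.

Equality is clear if $q=0$ or $M=1$. Let $L$ be unbounded, $q\ge1$ and $M\ge2$. For any $N\ge1$ with $Nq<p$, define
\begin{equation}\label{e:tau}
\tau_j=jq\quad(0\le j\le N),\qquad \tau_{j+N+1}=\tau_j+p\quad(j\in\mathbb Z).
\end{equation}
Of any two consecutive increments of this sequence at least one equals $q$, so $\tau_{j+N-1}-\tau_j<p-q=d$. Thus \eqref{e:grid} holds with $b=N+1$. Also
\begin{equation}\label{e:tauN}
\tau_{j+N}-\tau_j=\begin{cases}Nq,& j\equiv0\pmod{N+1},\\ d,&\text{otherwise.}\end{cases}
\end{equation}
Take $N=M-1$. Then \eqref{e:allowed} holds with $n=2N$, and Lemma~\ref{L:grid} gives $\omega_M\ge\tau_{2N+1}=p+(M-1)q$.

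(ii) Apply Lemma~\ref{L:grid} with $\tau_j=j$ and $N=d$. Take $b=p\ge d+1$ if $L$ is unbounded, and $b=m\ge d+2$ if it is bounded.
\end{proof}

\begin{proof}[Proof of {\rm\bf Theorem~\ref{T:threshold}}]
(i) Only the case $(M-1)q\ge d$ remains. Use \eqref{e:tau} with $N=\lceil d/q\rceil$. Then $N<M$ and $d\le Nq<p$. Since there are no gaps, both values in \eqref{e:tauN} lie in $K$. Lemma~\ref{L:grid} gives $\omega_M=\infty$.

(ii) Let $v$ be a word of length $d+m-1=p+d$ that does not split. It has positive probability. A component renews at most once in $d$ consecutive times and at least once in $m$ consecutive times. By Lemma~\ref{L:sync}, no such interval in $v$ contains exactly $M$ renewals. So any $d$ consecutive letters sum to at most $M-1$, and any $m$ consecutive letters sum to at least $M+1$. A double count, familiar from Problem 2 of the 1977 International Mathematical Olympiad, gives
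\[
d(M+1)\le\sum_{i=1}^d\sum_{j=1}^m v_{i+j-1}\le m(M-1).
\]
Hence $M<(m+d)/(m-d)$ implies $\omega_M\le p+d$.

Conversely, let $M\ge(m+d)/(m-d)$. With $g=m-d=q+1\ge2$, this reads $(M-1)g\ge2d$. Put
\[
N=\Big\lceil\frac{2d}g\Big\rceil,\qquad b=\Big\lfloor\frac{mN}d\Big\rfloor,\qquad
\alpha=\max\Big(\frac dN,\ \frac{m+1}{b+1}\Big).
\]
Then $N<M$, $N\le d$, $N+2\le b\le m$ and $\alpha\ge1$. We claim that
\begin{equation}\label{e:alpha}
(N-1)\alpha\le d-1,\qquad N\alpha\ge d,\qquad b\alpha\le m,\qquad(b+1)\alpha\ge m+1.
\end{equation}
The last three inequalities follow from the definitions and $b\le m$. If $N=d$, then $b=m$ and $\alpha=1$, so the first holds too. If $N<d$, it follows from $(N-1)d/N\le d-1$ together with
\begin{align*}
(N-1)(m+1)&=(N-1)(d-1)+(N-1)g+2(N-1)\\
&\le(N-1)(d-1)+(2d-1)+(2d-4)\\
&<(N+3)(d-1)\le(b+1)(d-1).
\end{align*}

Now let $\tau_j=\lfloor j\alpha\rfloor$. Each difference $\tau_{j+i}-\tau_j$ equals $\lfloor i\alpha\rfloor$ or $\lceil i\alpha\rceil$. By \eqref{e:alpha} it is less than $d$ for $i=N-1$, lies in $[d,m]=K$ for $N\le i\le b$, and exceeds $m$ for $i>b$. Lemma~\ref{L:grid} gives $\omega_M=\infty$.
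\end{proof}

\section{Lifetimes with gaps}\label{s5}

Gaps in the support can keep the order finite beyond the thresholds of Theorem~\ref{T:threshold}. For two components we can say exactly when the order is finite. Let $K_i$ be the set of sums of $i$ or more elements of $K$, with repetitions allowed.

\begin{theorem}\label{T:two}
Let $L$ be nonconstant and nonlattice with finite mean.
\begin{enumerate}
\item[(i)] If $L$ is unbounded, then $\omega_2<\infty$ if and only if there are $c,r>0$ with $f(n)=c\,r^n$ for all $n\in K_2$.
\item[(ii)] If $L$ is bounded, then $\omega_2<\infty$ if and only if $K\cap K_3=\emptyset$.
\end{enumerate}
Moreover, if $\omega_2=\infty$, then $\omega_M=\infty$ for all $M\ge2$.
\end{theorem}

\begin{proof}
Since $\gcd K=1$, the set $K_2$ contains all large integers. So if $p=\infty$, the condition in (i) fails, and every $\omega_M$ is infinite by Theorem~\ref{T:order}. Assume $p<\infty$. Let $K_*$ be $K_2$ in case (i) and $K_3$ in case (ii). In both cases the condition says that $e$ vanishes on $K_*$.

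Suppose that it does not. Take the largest element of $K_*$ at which $e\ne0$. Write it as $k_1+\cdots+k_b$ with $k_i\in K$, where $b\ge2$ in case (i) and $b\ge3$ in case (ii). Let the increments of $(\tau_j)$ run periodically through $k_1,\ldots,k_b$. By maximality, \eqref{e:grid} holds with $N=1$. Lemma~\ref{L:grid} gives $\omega_M=\infty$ for all $M\ge2$.

Now let $e$ vanish on $K_*$, and let $M=2$. By Lemma~\ref{L:sync}, a word splits if it contains the letter $2$, or two successive renewals whose distance is not in $K$. So we need only consider long binary words of positive probability, with ones at $\tau_1<\cdots<\tau_n$ and all $\tau_{j+1}-\tau_j\in K$.

In case (ii) take a word of length $3m$. Its middle third contains two successive ones $\tau_j,\tau_{j+1}$. If they belonged to the same component, the other would have consecutive renewals $s<\tau_j$ and $s'>\tau_{j+1}$. As $s'-s\le m$, both would lie in the word, and so $s'-s\in K\cap K_3$. Hence $\tau_j$ and $\tau_{j+1}$ belong to different components, and the word splits by Lemma~\ref{L:sync}.

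In case (i) we may assume $q\ge1$, by Theorem~\ref{T:order}. Take a word of length $2p^2$. It splits if it contains $p$ consecutive zeros, so we may assume $n\ge2p$. Apply Lemma~\ref{L:spare} with $N=1$, $a=\tau_1-1$ and $a'=\tau_n+1$. Write $f(i)=c\,r^i\psi(i)$, so that $\psi(i)=1$ when $i\in K_2$ or $i>p$. All inner arguments $\tau_{j_{i+1}}-\tau_{j_i-1}$ in \eqref{e:sum} belong to $K_2$. Therefore
\[
\xi_n^s(t)=c\,r^{t-s}\sum_J\psi(\tau_{\min J}-s)\,\psi(t-\tau_{\max J-1})
\prod_{j\in J}c\,\lambda_jr^{\tau_j-\tau_{j-1}},
\]
where the term $J=\emptyset$ equals $\psi(t-s)=1$. The first factor $\psi$ equals $1$ unless $\min J\le p$, so it depends only on $s$ and $J\cap[2,p]$. The second equals $1$ unless $\max J\ge n-p+2>p$, so it depends only on $t$ and $J\cap(p,n]$. Summing over these two parts of $J$ separately expresses $\xi_n^s(t)$ as a function of $s$ times a function of $t$. Hence the word splits.
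\end{proof}

For example, let $K$ consist of the positive integers that are sums of $2$'s and $(2k+1)$'s, where $k\ge2$, and let $f(n)$ be proportional to $r^n$ on $K$. The series is ARMA$(2k-1,2k-3)$. Its Markov order is finite for $M\le2$ by Theorems~\ref{T:order} and~\ref{T:two}, however large $k$ is, and infinite for $M\ge3$.

Our last result shows that the condition $M>d$ in Theorem~\ref{T:order}(ii) is sharp for every $d$, even when $q$ is large.

\begin{theorem}\label{T:twopoint}
Let $K=\{d,m\}$ with $\gcd(d,m)=1$ and $m\ge d+2$. Then $\omega_M<\infty$ if and only if $M\le d$.
\end{theorem}

\begin{proof}
The case $M>d$ is covered by Theorem~\ref{T:order}(ii). Let $M\le d$, $g=m-d$ and $k=d+g(d+1)$. For a realization of the components, let $\ell_t$ be the number of lifetimes of length $m$ that begin at $t$. Then
\[
Y_t=Y_{t-d}-\ell_{t-d}+\ell_{t-m}.
\]
If two realizations have the same counts on $[1,k]$, the difference of their sequences $\ell_t$ is therefore $g$-periodic on $[1,g(d+1)]$.

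Suppose that this difference is not zero. Then one realization has $\ell_t\ge1$ at $d+1$ times $s,s+g,\ldots,s+dg$. Since $M\le d$, some component begins a lifetime of length $m$ at two of them. All lifetimes are congruent to $d$ modulo $g$, and $\gcd(d,g)=1$. So the number of its lifetimes between these two times is a positive multiple of $g$. Their distance is then at least $m+(g-1)d=g(d+1)$, which exceeds $dg$, a contradiction.

Hence the counts on $[1,k]$ determine $\ell_1,\ldots,\ell_m$. Every component renews in $[1,m]$, so the counts also determine $A_m$, and Lemma~\ref{L:sync} gives $\omega_M\le k$.
\end{proof}

\section{Conclusions}

Superposition leaves the autocorrelations of a renewal process unchanged, but not its Markov order. Among nonconstant nonlattice lifetimes with finite mean, the order stays finite for all $M$ only when the hazard rate is constant beyond the minimal lifetime. For the ARMA$(p,p-1)$ models with $f(1)>0$, $p\ge2$ and $M\ge2$, a likelihood that conditions on a fixed number of past counts is therefore only an approximation. The exact likelihood can be computed by filtering the finite chain $A_t$.

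Two cases are not settled here. For general supports with gaps, we have no explicit criterion for finite order when $3\le M\le d$. For bounded lifetimes with $q\ge1$ and $M\ge2$, we have bounded the order when it is finite, but have not computed it.

\end{document}
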